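# Solving identifiable box-constrained inverse optimal control problems with noisy data to global optimality in logarithmically many iterations on average

Claude

*Autonomous unpublished manuscript*

**Abstract** Dempe, Harder, Mehlitz, and Wachsmuth proved convergence, without a rate, of a global method for the identification of $n$ parameters in a linear-quadratic optimal control problem. We present another method which has the same guarantee under the same assumptions and solves one lower level problem per iteration. Suppose in addition that the controls are box-constrained, that certain operators satisfy Hilbert–Schmidt conditions, that the upper level is a least-squares fit, and that the parameters are identifiable in a Lipschitz stable way. If the data consist of an exact observation and Gaussian noise, then the expected number of iterations needed to certify global $\varepsilon$-optimality is $O(\log(1/\varepsilon))$. The constant stays bounded as the noise level tends to zero. Neither strict complementarity nor differentiability at the minimizer is required. An example shows that for general convex control constraints, accessed only through lower level solutions, order $\varepsilon^{-n/2}$ such solutions can be necessary.

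**Keywords** Bilevel optimal control · Global optimization · Inverse optimal control · Iteration complexity · Noisy data

**Mathematics Subject Classification** 49M20 · 49N45 · 90C26 · 90C60

## 1 Introduction

We want to recover finitely many parameters in the objective of an optimal control problem from a measurement of its solution. This is a bilevel problem whose reduced objective function is in general neither convex nor differentiable. Each evaluation of that function requires the solution of an optimal control problem. We ask how many evaluations are needed to find and certify a global minimizer.

Building on [5], Dempe, Harder, Mehlitz, and Wachsmuth [6] replace the lower level value function by piecewise affine majorants. Their main result [6, Theorem 6.1] states that the iterates accumulate only at global minimizers. It gives no rate, and the reported convergence is slow. The closest later work is due to Friedemann, Harder, and Wachsmuth [10], who use simplicial subdivisions, estimate the error by the size of the simplices, and treat the subproblems by penalization. Stationary points of a relaxed problem are computed in [15], and identifiability and stability under noise are studied for a related model in [20]. To our knowledge, no iteration bound which is logarithmic in the accuracy has been published for this problem class. One obstacle is the cluster effect [7]: first-order lower bounds lead to a growing number of cells near a minimizer, and the control constraints rule out the usual second-order bounds.

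Here, we show that measurement noise removes this obstacle on average. Our method is of Piyavskii's type [16] and uses affine minorants on parallelepipeds which adapt to the active sets. It converges in the full setting of [6], see Theorem 5.1. The main result is Theorem 5.2. It concerns box constraints and least-squares objectives under Hilbert–Schmidt and identifiability conditions. For exact data perturbed by Gaussian noise of level $\rho\in[0,1]$, it bounds the expected number of iterations by $C\log(2/\varepsilon)$ with $C$ independent of $\rho$. Model errors and regularization terms of size $\vartheta$ cost a factor $(1+\vartheta/\rho)^n$. All assumptions are verified for a class of inverse control problems for Poisson's equation.

Averaging over random data is the idea of smoothed analysis [18], see [12] for low-rank quasi-concave minimization and [4] for local methods. Such bounds usually deteriorate as the perturbation vanishes. This does not happen here for exact models, since the kinks of the solution mapping enter the objective weighted by the residual, which is of the size of the noise. The proof borrows from two further sources. The counting argument adapts Macbeath regions [9,14] and their combination with volume products [1,2] from polytope approximation. The analysis of the solution mapping follows the localize-and-mix technique for delta-convex mappings of Veselý and Zajíček [19]. Their inverse function theorem is finite-dimensional and fails in general Banach spaces [8], so we prove the required estimate directly.

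Section 2 contains the assumptions, and Sect. 3 collects tools from convex analysis. In Sect. 4, we derive a computable bound for the linearization error and dominate it by second differences of a convex function. The algorithm is stated and analyzed in Sect. 5. Section 6 lists open questions.

## 2 Problem statement

For $x\in\mathbb R^n$, the lower level problem is
$$\tfrac12\|\mathsf Cy-\mathsf Px\|^2+\tfrac\sigma2\|u-\mathsf Qx\|^2\to\min_{y,u},\qquad \mathsf Ay=\mathsf Bu,\quad u\in U_{\rm ad}.\tag{OC($x$)}$$
The inverse problem reads
$$F(x,y,u)\to\min_{x,y,u},\qquad x\in S,\quad (y,u)\text{ solves (OC}(x)).\tag{IOC}$$
The following hypotheses from [6] are in force throughout.

**Assumption 2.1** The spaces $\mathcal Y,\mathcal M,\mathcal U$ are Hilbert spaces, $S\subset\mathbb R^n$ is a nonempty polytope, $U_{\rm ad}\subset\mathcal U$ is nonempty, closed, and convex, and $\sigma>0$. The operators $\mathsf A\colon\mathcal Y\to\mathcal Y^*$, $\mathsf B\colon\mathcal U\to\mathcal Y^*$, $\mathsf C\colon\mathcal Y\to\mathcal M$, $\mathsf P\colon\mathbb R^n\to\mathcal M$, $\mathsf Q\colon\mathbb R^n\to\mathcal U$ are linear and bounded, and $\mathsf A$ is an isomorphism. The function $F$ is convex and continuously Fréchet differentiable.

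Set $G:=\mathsf C\mathsf A^{-1}\mathsf B$, $K:=\sigma^{-1}G^*G$, and $T:=\sigma^{-1}G^*\mathsf P+\mathsf Q$, and let $\Pi$ be the projection onto $U_{\rm ad}$. Problem (OC($x$)) has a unique solution $(y_x,u_x)$, see [6, Lemma 4.1]. It is characterized by $y_x=\mathsf A^{-1}\mathsf Bu_x$ and
$$u_x=\Pi(q_x),\qquad q_x:=Tx-Ku_x.\tag{1}$$
We write $\gamma(x):=F(x,y_x,u_x)$ and $\gamma^*:=\min_S\gamma$. The next two assumptions are used only where stated.

**Assumption 2.2** We have $\mathcal U=L^2(\Omega)$ for a $\sigma$-finite measure space $\Omega$, and $U_{\rm ad}=\{u\mid u_a\le u\le u_b\text{ a.e.}\}$ with measurable $u_a,u_b\colon\Omega\to[-\infty,\infty]$. The operator $K$ is Hilbert–Schmidt.

In this case, let $K=\sum_i\lambda_i\langle e_i,\cdot\rangle e_i$ be the spectral decomposition. By the Cauchy–Schwarz inequality, $w:=(\sum_i\lambda_i^2e_i^2)^{1/2}\in L^2(\Omega)$ satisfies the first of the estimates
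$$|Kv|\le\|v\|\,w\ \text{ a.e.},\qquad \|Kv\|\le\int_\Omega w|v|\qquad\forall v\in L^2(\Omega).\tag{2}$$
The second one follows from the first since $K=K^*$. We fix any $w\in L^2(\Omega)$ satisfying (2).

**Assumption 2.3** For a separable Hilbert space $\mathcal H$, a bounded linear observation operator $\mathsf O$ with values in $\mathcal H$, data $z\in\mathcal H$, and a convex function $J\in C^1(\mathbb R^n)$, we have
$$F(x,y,u)=\tfrac12\|\mathsf O(x,y,u)-z\|^2+J(x).$$
Write $\mathsf O(x,\mathsf A^{-1}\mathsf Bu,u)=O_1x+O_2u$ and $m(x):=O_1x+O_2u_x$.

(a) The operator $O_2^*O_2$ on $L^2(\Omega)$ is the sum of a Hilbert–Schmidt operator and the multiplication by a bounded function.

(b) A centered Gaussian random variable $\xi$ in $\mathcal H$ with covariance operator $\Sigma$ is given, and there is $\alpha>0$ such that
$$\|\Sigma^{1/2}(m(x)-m(x'))\|\ge\alpha|x-x'|\qquad\forall x,x'\in S.\tag{3}$$

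For finite-dimensional $\mathcal H$ and invertible $\Sigma$, condition (3) is the usual Lipschitz stable identifiability of $x$. We measure the misfit and the size of the regularization by
$$\vartheta(z):=\operatorname{dist}(z,m(S))+L_J,\qquad L_J:=\max_S|\nabla J|.$$

**Example 2.1** The following setting specializes [6, Example 2.1]. Let $\Omega$ be a bounded domain of dimension at most seven, $\mathcal Y=H_0^1(\Omega)$, and $\mathcal M=\mathcal U=L^2(\Omega)$. Let $\mathsf A$ be the negative Laplacian, let $\mathsf B,\mathsf C$ be the embeddings, and set $\mathsf Q=0$. Let $\mathsf Px=\sum_ix_if_i$ with linearly independent, real analytic $f_i\in L^2(\Omega)$, and let the control bounds $u_a<0<u_b$ be constants. We observe either $y$ in $L^2(\Omega)$ or $(y,u)$ in $L^2(\Omega)^2$, and $\Sigma$ is injective. Lemma 4.4 shows that all assumptions hold.

We may and will assume $\operatorname{int}S\neq\varnothing$. Otherwise, we pass to orthonormal coordinates in the affine hull of $S$. The constant $t_0$ which then appears in $q_x$ is removed by translating the control by $(I+K)^{-1}t_0$. This preserves (1) and the assumptions.

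## 3 Notation and preliminaries

### 3.1 Notation

The symbol $|\cdot|$ denotes absolute values and Euclidean norms, and $t^+:=\max\{t,0\}$. We write $\operatorname{vol}$ for the Lebesgue measure on $\mathbb R^n$ and $\beta_n$ for the volume of the unit ball. A *symmetric body* is a compact convex set $M=-M\subset\mathbb R^n$ with nonempty interior. Its polar body is $M^\circ:=\{v\mid v\cdot d\le1\ \forall d\in M\}$. For symmetric bodies $M$ and compact convex sets $D$, we have
$$n^{-n/2}\beta_n^2\le\operatorname{vol}M\cdot\operatorname{vol}M^\circ\le\beta_n^2,\qquad\operatorname{vol}(D-D)\le4^n\operatorname{vol}D.\tag{4}$$
These estimates follow from John's theorem and the inequalities of Blaschke–Santaló and Rogers–Shephard, see [17].

For $h\colon\mathbb R^n\to\mathbb R$, we set
$$\Delta_dh(x):=h(x+d)+h(x-d)-2h(x).$$
If $h$ is convex, this is a nonnegative, convex, even function of $d$ which vanishes at $d=0$. With the Fenchel conjugate $h^*$, the $\eta$-subdifferential is
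$$\partial_\eta h(x):=\{v\mid h(x)+h^*(v)-v\cdot x\le\eta\}.$$
Finite convex functions satisfy $\partial_\eta(h_1+h_2)(x)\subset\partial_\eta h_1(x)+\partial_\eta h_2(x)$, see [11, Sect. XI.3.1]. Finally, we fix $\nu:=2^{n+1}$.

### 3.2 Preliminary results

We start with an elementary rounding procedure.

**Lemma 3.1** *Let $M$ be a symmetric body, and let $d^j$ maximize $d_j$ over $\{d\in M\mid d_1=\dots=d_{j-1}=0\}$ for $j=1,\dots,n$. Then the open parallelepiped $Z:=\{\sum_jt_jd^j\mid|t_j|<2^{j-1-n}\}$ satisfies $Z\subset M\subset\nu Z$.*

*Proof* The vectors $d^j$ form a triangular basis, and $\sum_j2^{j-1-n}<1$ gives $Z\subset M$. Let $d=\sum_jt_jd^j\in M$, and suppose $|t_i|\le2^{i-1}$ for $i<j$. Then $\sum_{i\ge j}t_id^i=d-\sum_{i<j}t_id^i$ lies in $2^{j-1}M$. Its first $j-1$ coordinates vanish, and the next one is $t_jd^j_j$. Hence, $|t_j|\le2^{j-1}$. Induction yields $d\in\nu Z$. □

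The next result is a scalar version of the mixing lemma from [19]. We include a proof to keep track of the Lipschitz constants.

**Lemma 3.2** *Let each of $f_1,\dots,f_s\colon\mathbb R^n\to\mathbb R$ be a difference of two convex $\Lambda$-Lipschitz functions. Let $f$ be $\Lambda$-Lipschitz with $f(x)\in\{f_1(x),\dots,f_s(x)\}$ for all $x$. Then $f$ is a difference of two convex $C_s\Lambda$-Lipschitz functions, where $C_s$ depends only on $s$.*

*Proof* After adding the same convex $s\Lambda$-Lipschitz function to $f$ and all $f_i$, we may assume that the $f_i$ are convex. It suffices to show that $g:=f+\sum_{i<l}\max\{f_i,f_l\}$ is convex.

Fix $x$, let $I:=\{i\mid f_i(x)=f(x)\}$, and pick $i_0\in I$. At each point near $x$, we have $f=f_{i'}$ for some $i'\in I$ by continuity. Therefore,
$$f+\sum_{i\in I\setminus\{i_0\}}\max\{f_{i_0},f_i\}\ge\sum_{i\in I}f_i$$
holds near $x$: bound the maximum by $f_{i_0}$ if $i=i'$ and by $f_i$ otherwise. Equality holds at $x$. Thus, at every point, $g$ has a local convex minorant which touches it there, and hence a local affine one. A continuous function with this property is convex. □

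**Lemma 3.3** *If $h\colon\mathbb R^n\to\mathbb R$ is convex and $\Lambda$-Lipschitz, then for all $\eta>0$,*
$$\int_{\mathbb R^n}(\operatorname{vol}\partial_\eta h(x))^2\,\mathrm dx\le\beta_n^3(8\eta\Lambda)^n.$$

*Proof* Let $b(x,v):=h(x)+h^*(v)-v\cdot x\ge0$. We write pairs of $\eta$-subgradients as $v\pm e$. Then the integral is $2^n$ times the measure of the set of all $(x,v,e)$ with $b(x,v\pm e)\le\eta$. For such triples, $h^*(v)$ is finite, so that $|v|\le\Lambda$, and
$$2b(x,v)+\Delta_eh^*(v)=b(x,v+e)+b(x,v-e)\le2\eta.$$
Hence, $x\in X_v:=\{x\mid b(x,v)\le\eta\}$ and $e\in Y_v:=\{e\mid\Delta_eh^*(v)\le2\eta\}$.

The set $Y_v$ is compact, convex, and symmetric. If it is a null set, then $v$ does not contribute. Otherwise, observe that all $x,x'\in X_v$ and $e\in Y_v$ satisfy
$$0\le b(x,v+e)+b(x',v-e)=b(x,v)+b(x',v)+\Delta_eh^*(v)-(x-x')\cdot e.$$
Thus, $X_v-X_v\subset4\eta Y_v^\circ$, and (4) gives $\operatorname{vol}X_v\cdot\operatorname{vol}Y_v\le(4\eta)^n\beta_n^2$. Integration over $|v|\le\Lambda$ completes the proof. □

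The sets $M(x)$ below are functional analogues of Macbeath regions. Assertion (a) corresponds to the classical overlap lemma from [9].

**Lemma 3.4** *Let $h\colon\mathbb R^n\to\mathbb R$ be convex and $\Lambda$-Lipschitz, $\eta>0$, and $0<\tau\le1/5$. Assume that all sets $M(x):=\{d\mid\Delta_dh(x)\le\eta\}$ are bounded, so that they are symmetric bodies.*

(a) *If $x+\tau M(x)$ meets $x'+\tau M(x')$, then $M(x')\subset4M(x)$ and $x'-x\in5\tau M(x)$.*

(b) *If the sets $x_l+\tau M(x_l)$ are pairwise disjoint, then $\sum_l\operatorname{vol}M(x_l)^\circ\le C_{n,\tau}(\Lambda/\eta)^n$.*

*Proof* (a) After subtracting a supporting affine function, we have $h\ge0=h(x)$. Let $\tilde x=x+\tau a$ with $a\in M(x)$ be a common point. Then $h(x\pm a)\le\eta$ and $h(\tilde x)\le\tau\eta$.

For $d\in M(x)$, the identity $\tilde x\pm(1-\tau)d=\tau(x+a)+(1-\tau)(x\pm d)$ gives $\Delta_{(1-\tau)d}h(\tilde x)\le(1+\tau)\eta$. Thus, $\frac{1-\tau}{1+\tau}d\in M(\tilde x)$, which shows $M(x)\subset2M(\tilde x)$.

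For $d\in M(\tilde x)$, the identity
$$x\pm\frac d{1+\tau}=\frac{(\tilde x\pm d)+\tau(x-a)}{1+\tau}$$
gives $\Delta_{d/(1+\tau)}h(x)\le\frac{1+4\tau}{1+\tau}\eta$. Thus, $d/(1+4\tau)\in M(x)$, which shows $M(\tilde x)\subset2M(x)$.

The same inclusions hold with $x'$ in place of $x$. Hence, $M(x')\subset4M(x)$ and $x'-x\in\tau M(x)+\tau M(x')\subset5\tau M(x)$.

(b) Let $v\in\eta M(x)^\circ$ and $\phi(d):=\Delta_dh(x)$. For $d\in M(x)$, we have $\phi(d)\ge0\ge v\cdot d-\eta$. Any other $d$ equals $td_0$ with $t>1$ and $\phi(d_0)=\eta$, so that $\phi(d)\ge t\eta\ge v\cdot d$. By the sum rule, $v\in\partial_\eta\phi(0)\subset\partial_\eta h(x)-\partial_\eta h(x)$. Now, (4) yields
$$\operatorname{vol}\partial_\eta h(x)\ge(\eta/4)^n\operatorname{vol}M(x)^\circ.$$
With $b$ from the previous proof, we have $b(x+d,v)\le2b(x,v)+\Delta_dh(x)$. Hence, $\partial_\eta h(x)\subset\partial_{3\eta}h(x+d)$ for $d\in M(x)$. Lemma 3.3 shows
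$$\beta_n^3(24\eta\Lambda)^n\ge\sum_l\tau^n\operatorname{vol}M(x_l)\,(\eta/4)^{2n}\big(\operatorname{vol}M(x_l)^\circ\big)^2,$$
and the claim follows from the first inequality in (4). □

## 4 Properties of the lower level solution mapping

**Lemma 4.1** *If $q+K\Pi(q)=f$ and $q'+K\Pi(q')=f'$, then $\|\Pi(q)-\Pi(q')\|\le\|f-f'\|$. In particular, $\|u_x-u_{x'}\|\le\|T\||x-x'|$.*

*Proof* Test the difference of the equations with $v:=\Pi(q)-\Pi(q')$, and use $\langle q-q',v\rangle\ge\|v\|^2$ and $\langle Kv,v\rangle\ge0$. □

Let $(b_x,g_x)\in\mathbb R^n\times\mathcal U$ be the gradient of $(x,u)\mapsto F(x,\mathsf A^{-1}\mathsf Bu,u)$ at $(x,u_x)$. Convexity of $F$ gives
$$\gamma(x+d)\ge\gamma(x)+b_x\cdot d+\langle g_x,u_{x+d}-u_x\rangle.\tag{5}$$
Thus, $\gamma$ is Lipschitz continuous on $S$ with constant $L_0:=\max_{x\in S}(|b_x|+\|T\|\|g_x\|)$. The algorithm needs slopes $a_x$ and convex, even error bounds $E_x$ with
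$$\gamma(x+d)\ge\gamma(x)+a_x\cdot d-E_x(d)\qquad\forall d\in\mathbb R^n.\tag{6}$$
By (5), one choice is always
$$a_x:=b_x,\qquad E_x(d):=\|T\|\|g_x\||d|.\tag{7}$$

For the next two lemmas, let Assumption 2.2 hold. We define
$$\chi_x:=1_{\{u_a<q_x\le u_b\}},\qquad\theta_x:=1_{\{q_x>u_b\}}-1_{\{q_x\le u_a\}},\qquad\kappa(q):=(u_a-q)^++(q-u_b)^+,$$
and, for $p\in L^2(\Omega)$, the remainders
$$R_x(p):=\Pi(q_x+p)-\Pi(q_x)-\chi_xp,\qquad B_x(p):=\kappa(q_x+p)-\kappa(q_x)-\theta_xp.$$
Note that $\Pi(q)=q+(u_a-q)^+-(q-u_b)^+$. Hence, $R_x(p)$ is the difference and $B_x(p)$ is the sum of the nonnegative linearization errors of the two convex terms. Pointwise a.e., we obtain
$$|R_x(p)|\le B_x(p),\qquad|B_x(p)-B_x(p')|\le2|p-p'|.\tag{8}$$
Multiplication shows $(I+K\chi_x)^{-1}=I-K\chi_x(I+\chi_xK\chi_x)^{-1}\chi_x$, and this operator has norm at most $1+\|K\|$. We set $D_x:=(I+K\chi_x)^{-1}T$ and
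$$\Theta_x(d):=B_x(D_xd)+B_x(-D_xd)=(|D_xd|-|q_x-u_a|)^++(|D_xd|-|q_x-u_b|)^+.$$
Our choice for box constraints is
$$a_x:=b_x+(\chi_xD_x)^*g_x,\qquad E_x(d):=\int_\Omega(|g_x|+\|g_x\|w)\,\Theta_x(d).\tag{9}$$

**Lemma 4.2** *Let Assumption 2.2 hold.*

(a) *With $E_x$ from (9), we have $|\langle g_x,u_{x+d}-u_x-\chi_xD_xd\rangle|\le E_x(d)$ for all $x,d$. In particular, (9) satisfies (6).*

(b) *Wherever $x\mapsto u_x$ is differentiable, its derivative is $\chi_xD_x$.*

*Proof* (a) For $\tilde q:=q_x+D_xd$, we have $\Pi(\tilde q)=u_x+\chi_xD_xd+R_x(D_xd)$. Hence,
$$\tilde q+K\Pi(\tilde q)=T(x+d)+KR_x(D_xd).$$
Lemma 4.1 and (2) give $\|u_{x+d}-\Pi(\tilde q)\|\le\int_\Omega w|R_x(D_xd)|$. Since $|R_x(D_xd)|\le\Theta_x(d)$, the estimate follows, and (5) yields (6).

(b) Let $u'$ be the derivative and $p:=Td-Ku'd$. As $t\to0$, the quotients $(\Pi(q_x+tp)-\Pi(q_x))/t$ tend to $u'd$ in $L^2(\Omega)$. So both of their pointwise one-sided limits equal $u'd$ a.e. Where $u_a<u_b$ and $q_x\in\{u_a,u_b\}$, these limits are $\max\{p,0\}$ and $\min\{p,0\}$, which forces $p=0$. Elsewhere, both equal $\chi_xp$. Thus, $u'd=\chi_xp$, and therefore $p=D_xd$. □

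The function $\Theta_x$ is built from a linearization which changes with $x$. Nevertheless, one convex function controls it at all points. This function is needed only in the analysis.

**Lemma 4.3** *Let Assumption 2.2 hold. There is $\Lambda>0$ such that for each nonnegative $V\in L^2(\Omega)$ with $\|V\|\le1$, some convex $\Lambda$-Lipschitz function $H\colon\mathbb R^n\to\mathbb R$ satisfies*
$$\int_\Omega(V+w)\,\Theta_x(d)\le\Delta_dH(x)\qquad\forall x,d\in\mathbb R^n.$$

*Proof* All constants in this proof are independent of $V$. Choose $1\le t_i\to\infty$ with $\sum_it_i^2\lambda_i^2<\infty$, and set $\tilde w:=(\sum_it_i^2\lambda_i^2e_i^2)^{1/2}\in L^2(\Omega)$. The operator $\tilde K:=\sum_it_i^{-1}\langle e_i,\cdot\rangle e_i$ is compact, and the Cauchy–Schwarz inequality gives $|Kv|\le\|\tilde Kv\|\tilde w$. Let
$$W:=V+w+\tilde w,\qquad c_0:=1+\|w\|+\|\tilde w\|\ge\|W\|,\qquad c_1:=1+2c_0(1+\|K\|).$$

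For $x,d\in\mathbb R^n$, put
$$p:=q_{x+d}-q_x,\qquad s:=u_{x+d}-u_x-\chi_xD_xd,\qquad\omega(x,d):=\int_\Omega WB_x(p)\ge0.$$
From (1), we get $(I+K\chi_x)(p-D_xd)=-KR_x(p)$. By (2) and (8), this implies $\|p-D_xd\|\le(1+\|K\|)\omega(x,d)$. Since $s=R_x(p)+\chi_x(p-D_xd)$, another use of (8) shows
$$\int_\Omega W|s|\le c_1\omega(x,d),\qquad\int_\Omega WB_x(D_xd)\le c_1\omega(x,d).\tag{10}$$

Next, let $k_x:=K(W\theta_x)$. The image under $\tilde K$ of the ball of radius $c_0$ is totally bounded. Hence, there are a partition of $\mathbb R^n$ into a bounded number of sets $A_j$ and functions $k_j\in\{k_x\mid x\in A_j\}$ such that
$$|k_j-k_x|\le\frac W{2c_1}\quad\forall x\in A_j.$$
Moreover, (2) gives $|k_l-k_x|\le2c_0W$ for all $l$ and $x$. We define
$$\phi_l(x):=\int_\Omega W\kappa(q_x)+\langle k_l,u_x\rangle,\qquad v_l(x):=T^*(W\theta_x)+(\chi_xD_x)^*(k_l-k_x).$$
The functions $\phi_l$ are uniformly Lipschitz continuous, and the vectors $v_l(x)$ are uniformly bounded. Inserting $p=Td-K(u_{x+d}-u_x)$ into the linear term of $B_x(p)$, we find
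$$\phi_l(x+d)-\phi_l(x)-v_l(x)\cdot d=\omega(x,d)+\langle k_l-k_x,s\rangle.\tag{11}$$

Let $x\in A_j$. By (10), the right-hand side of (11) is at least $\omega(x,d)/2$ for $l=j$ and at least $-2c_0c_1\omega(x,d)$ for every $l$. Consequently, both $\phi_j$ and $\phi_l+4c_0c_1\phi_j$ have, at each point of $A_j$, a global affine minorant of bounded slope which is exact at that point. Taking suprema of these minorants, we see that both functions agree on $A_j$ with convex Lipschitz functions. So $\phi_l$ agrees on each $A_j$ with a difference of such functions.

By Lemma 3.2, there are convex functions $H_l$ with uniformly bounded Lipschitz constants such that $H_l-\phi_l$ is convex. For $x\in A_j$, (10) and (11) now give
$$\int_\Omega W\Theta_x(d)\le c_1\big(\omega(x,d)+\omega(x,-d)\big)\le2c_1\Delta_d\phi_j(x)\le2c_1\Delta_dH_j(x).$$
Thus, $H:=2c_1\sum_lH_l$ has the desired properties. □

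We close this section by checking the assumptions for the model problem.

**Lemma 4.4** *Example 2.1 satisfies Assumptions 2.2 and 2.3.*

*Proof* In dimension $s$, the $i$-th Dirichlet eigenvalue of the negative Laplacian is at least $c\,i^{2/s}$ for some $c>0$, see [13]. Hence, $\lambda_i=O(i^{-4/s})$, which is square summable for $s\le7$. Furthermore, $O_1=0$, the operator $O_2$ is injective, and $O_2^*O_2$ equals $\sigma K$ or $\sigma K+I$.

Suppose that (3) fails. Then there are $x_k\ne x_k'$ in $S$ such that $v_k:=(u_{x_k}-u_{x_k'})/|x_k-x_k'|$ satisfies $\Sigma^{1/2}O_2v_k\to0$. Along a subsequence, $x_k\to x$, $x_k'\to x'$, and $d_k:=(x_k-x_k')/|x_k-x_k'|\to d$. Since $(v_k)$ is bounded and $\Sigma^{1/2}O_2$ is injective, we have $v_k\rightharpoonup0$. In particular, $u_x=u_{x'}$.

The difference quotients $p_k:=Td_k-Kv_k$ of $q$ tend to $Td$ strongly. Therefore, $\|v_k\|^2\le\langle v_k,p_k\rangle\to0$. We may assume that $v_k$, $p_k$, $u_{x_k}$, and $u_{x'_k}$ converge a.e. At almost every point of $\Omega_x:=\{u_a<u_x<u_b\}$, we then have $v_k=p_k$ for large $k$. Thus, $Td=0$ a.e. on $\Omega_x$. The function $Td$ belongs to $H^2_{\rm loc}(\Omega)$, so its Laplacian $-\sigma^{-1}\mathsf Pd$ vanishes a.e. on $\Omega_x$ as well.

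Finally, $q_x\in H_0^1(\Omega)$ implies $u_x\in H_0^1(\Omega)$, with $\nabla u_x=0$ a.e. outside $\Omega_x$. If $\Omega_x$ were a null set, we would get $u_x=0$ and hence $\Omega_x=\Omega$. So $\Omega_x$ has positive measure. Analyticity and linear independence of the $f_i$ give $d=0$, contradicting $|d|=1$. □

## 5 Computing globally optimal solutions

### 5.1 The algorithm and its convergence

The method maintains a piecewise affine minorant $\gamma_k$ of $\gamma$ on $S$ and raises it near one of its minimizers.

**Algorithm 1** Global solution of (IOC), with $a_x,E_x$ from (7) or, under Assumption 2.2, from (9)

- **S1** Choose $x_0\in S$. Let $\gamma_1$ be the constant $\gamma(x_0)-(|b_{x_0}|+\|T\|\|g_{x_0}\|)\operatorname{diam}S$, and set $k:=1$.
- **S2** Compute a minimizer $x_k$ of $\gamma_k$ over $S$, solve (OC($x_k$)), and set $\delta_k:=\gamma(x_k)-\gamma_k(x_k)$. Stop if $\delta_k=0$.
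- **S3** Let $Z_k$ be the parallelepiped from Lemma 3.1 for the symmetric body
$$\{d\mid E_{x_k}(d)\le\delta_k/4,\ |d|\le\nu\operatorname{diam}S\}.$$
For $x\in x_k+Z_k$, set
$$\gamma_{k+1}(x):=\max\{\gamma_k(x),\ \gamma(x_k)+a_{x_k}\cdot(x-x_k)-\delta_k/4\},$$
and set $\gamma_{k+1}:=\gamma_k$ elsewhere. Increase $k$ by one and go to **S2**.

Since the sets $Z_k$ are open, each $\gamma_k$ is lower semicontinuous, and $x_k$ exists. By (5) and (6), we have $\gamma_k\le\gamma$ on $S$. Hence,
$$\gamma(x_k)-\delta_k\le\gamma^*\le\gamma(x_k),\tag{12}$$
so $\delta_k$ certifies the accuracy of the feasible point $(x_k,y_{x_k},u_{x_k})$. We define
$$\mathcal N(\varepsilon):=\#\{k\mid\delta_k>\varepsilon\},\qquad\mathcal N_\delta:=\#\{k\mid\delta<\delta_k\le2\delta\}.$$
A certified $\varepsilon$-optimal point is found within $\mathcal N(\varepsilon)+1$ iterations.

**Remark 5.1** Besides one lower level solution and one gradient of $F$, an iteration with (9) requires $D_{x_k}$. This amounts to one linear active-set system with $n$ right-hand sides. The $n$ convex programs for $Z_k$ have at most $n$ variables and do not involve the state equation. The facet hyperplanes of the parallelepipeds split $\mathbb R^n$ into $O(k^n)$ relatively open polyhedra, and on each of them $\gamma_k$ is a maximum of affine functions. By lower semicontinuity, it suffices to minimize these maxima over the closures of the nonempty intersections with $S$. Thus, $x_k$ can be found by $O(k^n)$ linear programs in $n+1$ variables.

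**Lemma 5.1** *Let $i<k$, $\delta_i,\delta_k\in(\delta,2\delta]$, and $d:=x_k-x_i$. Then*
$$E_{x_i}(\nu d)>\delta/4\qquad\text{or}\qquad\gamma(x_k)-\gamma(x_i)-a_{x_i}\cdot d>\delta/2.$$

*Proof* If the first inequality fails, Lemma 3.1 gives $d\in Z_i$. Then $\gamma_k(x_k)\ge\gamma(x_i)+a_{x_i}\cdot d-\delta/2$, and $\delta_k>\delta$ yields the second inequality. □

We first obtain the conclusion of [6, Theorem 6.1] for the new method, under the original assumptions.

**Theorem 5.1** *Algorithm 1 satisfies $\mathcal N(\varepsilon)=O(\varepsilon^{-n})$ as $\varepsilon\to0$. Either it stops at a global minimizer of (IOC), or the sequence $(x_k,y_{x_k},u_{x_k})$ has strong accumulation points and all of them are global minimizers.*

*Proof* For $x\in S$, the slopes $a_x$ are bounded, and $E_x(d)\le C|d|$ holds with a uniform constant. Since $\gamma$ is Lipschitz continuous on $S$, Lemma 5.1 shows that the iterates counted by $\mathcal N_\delta$ have mutual distances at least $\delta/C'$. Hence, $\mathcal N_\delta\le C''(1+\delta^{-n})$. We also have
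$$\delta_k\le\gamma(x_k)-\gamma_1\le2L_0\operatorname{diam}S.\tag{13}$$
Summation over $\delta=2^i\varepsilon$, $i\ge0$, gives the bound. So $\delta_k\to0$ unless the algorithm stops. The remaining claims follow from (12), Lemma 4.1, and the compactness of $S$. □

### 5.2 The number of iterations for noisy data

In this subsection, Assumptions 2.2 and 2.3 hold, and the algorithm uses (9). The letter $C$ denotes constants which depend only on $S$, the lower level data, $w$, $\mathsf O$, $\Sigma$, and $\alpha$. In particular, they do not depend on $z$ or $J$. We have
$$b_x=O_1^*(m(x)-z)+\nabla J(x),\qquad g_x=O_2^*(m(x)-z).$$
Let $L$ be a Lipschitz constant of $m$. By (1), (2), and Lemma 4.1, we have $|u_{x+d}-u_x|\le|Td|+\|T\||d|w$ a.e. Linear maps from $\mathbb R^n$ to $L^2(\Omega)$ and Hilbert–Schmidt operators admit pointwise bounds as in (2). Thus, Assumption 2.3(a) provides $w_1\in L^2(\Omega)$ with
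$$|O_2^*(m(x)-m(x'))|\le|x-x'|\,w_1\quad\text{a.e.}\qquad\forall x,x'\in\mathbb R^n.\tag{14}$$

Let $S'$ be the set of interior points of $S$ at which $x\mapsto u_x$ is differentiable. By Rademacher's theorem for Hilbert space valued maps [3], $S'$ is dense in $S$. Lemma 4.2(b) shows
$$a_x=m'(x)^*(m(x)-z)+\nabla J(x)\qquad\forall x\in S'.\tag{15}$$

The next lemma bounds $\mathcal N_\delta$ by the number of almost stationary points in a finite set. It is essential that this set does not depend on $z$.

**Lemma 5.2** *Fix $x^\dagger\in S$, $\delta>0$, $r\ge L_J+\sqrt\delta$, and a nonnegative $V_0\in L^2(\Omega)$ with $\|V_0\|\le1$. There are finitely many points $\hat x_l\in S'$ and compact sets $Y_l\subset\mathbb R^n$ with $\sum_l\operatorname{vol}Y_l\le Cr^n$ and the following property. For every $z$ with*
$$\|z-m(x^\dagger)\|\le r,\qquad|O_2^*(z-m(x^\dagger))|\le rV_0\ \text{ a.e.},\tag{16}$$
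*each run of Algorithm 1 satisfies*
$$\mathcal N_\delta\le C\big(r/\sqrt\delta\big)^n\qquad\text{and}\qquad\mathcal N_\delta\le\#\{l\mid a_{\hat x_l}\in Y_l\}.$$

*Proof* Set $\eta:=\delta/4$. For $z$ as in (16), let $X:=\{x\in S\mid\gamma(x)\le\gamma^*+19\eta\}$.

*Step 1: Localization.* Let $x\in X$ and $t:=\|m(x)-z\|$. By (3), we have $|x-x^\dagger|\le C(t+r)$. The inequality $\gamma(x)\le\gamma(x^\dagger)+19\eta$ gives $t^2\le11r^2+2r|x-x^\dagger|$. Combining both estimates, and then using (14) and (16), we obtain
$$\|m(x)-z\|+|x-x^\dagger|\le Cr,\qquad|g_x|\le CrV\qquad\forall x\in X,\tag{17}$$
where $V:=(w_1+V_0)/(\|w_1\|+1)$.

*Step 2: A convex function which is independent of $z$.* Let $H$ be given by Lemma 4.3 for this $V$. Define
$$\hat J(x):=\max_{x'\in S}\big(J(x')+\nabla J(x')\cdot(x-x')\big),\qquad\hat\gamma:=\tfrac12\|m(\cdot)-z\|^2+\hat J.$$
The function $\hat J$ is convex and $L_J$-Lipschitz. On $S$, it agrees with $J$ and has $\nabla J$ as a subgradient. For a constant $C_1$ to be chosen, let
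$$h:=\hat J+C_1r\Big(H+\operatorname{dist}(\cdot,S)+\sqrt{r^2+|\cdot-x^\dagger|^2}\Big),\qquad M(x):=\{d\mid\Delta_dh(x)\le\eta\}.$$
All summands are convex, and the last one makes each $M(x)$ bounded. We claim that for $C_1$ large enough, all $x\in X$ and $d\in M(x)$ satisfy
$$|d|\le r,\quad E_x(d)\le\eta,\quad|\hat\gamma(x+d)-\gamma(x)-a_x\cdot d|\le\eta,\quad\hat\gamma(x+d)\ge\gamma^*-\eta.\tag{18}$$

By (17), the Hessian of $r\sqrt{r^2+|\cdot-x^\dagger|^2}$ is at least $C^{-1}I$ on the ball of radius $r$ around $x$. So its second difference at $x$ is at least $C^{-1}\min\{|d|,r\}^2$. Since $\eta\le r^2/4$, the first claim holds for large $C_1$. The second one follows because (17) and Lemma 4.3 give $E_x(d)\le Cr\Delta_dH(x)$. Expanding the square and using Lemma 4.2(a), we get
$$|\hat\gamma(x+d)-\gamma(x)-a_x\cdot d|\le E_x(d)+\tfrac12L^2|d|^2+\Delta_d\hat J(x).$$
For large $C_1$, this is at most $\Delta_dh(x)$, which proves the third claim. Finally, let $x'$ be the projection of $x+d$ onto $S$. Then $|x'-x|\le r$, and thus $\|m(x')-z\|\le Cr$. It follows that
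$$\hat\gamma(x+d)\ge\gamma(x')-\big(L\|m(x')-z\|+L_J\big)|x+d-x'|\ge\gamma^*-Cr\operatorname{dist}(x+d,S).$$
As $x\in S$, the last distance is bounded by the second difference of $\operatorname{dist}(\cdot,S)$ at $x$. This proves (18). With $C_1$ fixed, $h$ is $Cr$-Lipschitz.

If $x\in X$ satisfies $\gamma(x)\le\gamma^*+s\eta$, then (18) gives $a_x\cdot d\ge-(s+2)\eta$ on $M(x)$. The symmetry of $M(x)$ and another use of (18) yield
$$a_x\in(s+2)\eta M(x)^\circ,\qquad\hat\gamma\le\gamma^*+(2s+3)\eta\ \text{ on }x+M(x).\tag{19}$$

*Step 3: Separation of the iterates.* Let $\tau:=1/(425\nu)$. We call $x$ and $x'$ *linked* if $x+\tau M(x)$ meets $x'+\tau M(x')$. By Lemma 3.4(a), a chain of at most four links which starts at $x$ ends in
$$x+5\tau(1+4+16+64)M(x)=x+\nu^{-1}M(x).$$
Let $I$ be the set of indices counted by $\mathcal N_\delta$. By (12), we have $\gamma(x_k)\le\gamma^*+8\eta$ for $k\in I$. For $i<k$ in $I$, Lemma 5.1 and (18) exclude $\nu(x_k-x_i)\in M(x_i)$. Hence, no two of these iterates are joined by a chain of at most four links.

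In particular, the sets $x_k+\tau M(x_k)$, $k\in I$, are disjoint. By (17) and (18), they lie in a ball of radius $Cr$. Now, (4), the Cauchy–Schwarz inequality, and Lemma 3.4(b) give
$$\mathcal N_\delta^2\le C\sum_{k\in I}\operatorname{vol}M(x_k)\sum_{k\in I}\operatorname{vol}M(x_k)^\circ\le Cr^n(r/\eta)^n.$$
This is the first estimate.

*Step 4: Comparison with a fixed set.* Choose a maximal family of pairwise unlinked points $\hat x_l\in S'$. It is finite because all $M(x)$ contain a common ball, and it does not depend on $z$. Set $Y_l:=21\eta M(\hat x_l)^\circ$. Lemma 3.4(b) gives $\sum_l\operatorname{vol}Y_l\le Cr^n$.

Let $k\in I$. By density, $x_k$ is linked to a point of $S'$, and by maximality, that point is linked to some $\hat x_l$. By Step 3, different indices $k$ lead to different indices $l$. Since $\hat x_l\in x_k+M(x_k)$, (19) with $s=8$ shows $\hat x_l\in X$. Then (19) with $s=19$ yields $a_{\hat x_l}\in Y_l$. □

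We can now prove the main result. For random data, we assume that ties in the algorithm are resolved measurably, so that the $\delta_k$ are random variables.

**Theorem 5.2** *Let Assumptions 2.1–2.3 hold, and run Algorithm 1 with (9). There is a constant $C$, depending only on $S$, the lower level data, $w$, $\mathsf O$, $\Sigma$, and $\alpha$, with the following properties.*

(a) *For all $z\in\mathcal H$ and $\varepsilon\in(0,1]$,*
$$\mathcal N(\varepsilon)\le C\Big(\log\frac2\varepsilon+\Big(\frac{\vartheta(z)}{\sqrt\varepsilon}\Big)^n\Big).$$

(b) *If $z=z_0+\rho\xi$ with $z_0\in\mathcal H$ and $\rho\in(0,1]$, then for all $\varepsilon\in(0,1]$,*
$$\mathbb E\,\mathcal N(\varepsilon)\le C\Big(1+\frac{\vartheta(z_0)}\rho\Big)^n\log\frac2\varepsilon.$$

(c) *In the situation of (b), the following holds almost surely, with constants depending on the realization. Problem (IOC) has a unique global minimizer, the distance from $(x_k,y_{x_k},u_{x_k})$ to it is $O(\sqrt{\delta_k})$, and*
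$$\mathcal N(\varepsilon)=O\big(\log(1/\varepsilon)\,(\log\log(1/\varepsilon))^2\big)\qquad\text{as }\varepsilon\to0.$$

*Proof* (a) Let $m(x^\dagger)$ be a point of $m(S)$ nearest to $z$. Apply Lemma 5.2 with $r:=(1+\|O_2\|)\vartheta(z)+\sqrt\delta$ and $V_0:=|O_2^*(z-m(x^\dagger))|/r$. This gives
$$\mathcal N_\delta\le C\big(1+(\vartheta(z)/\sqrt\delta)^n\big).$$
By (13), we have $\mathcal N_\delta=0$ for $\delta\ge C(1+\vartheta(z))$. We sum over $\delta=2^i\varepsilon$, $i\ge0$, and use $\log(1+\vartheta(z))\le1+(\vartheta(z)/\sqrt\varepsilon)^n$.

(b) Write $\xi=\sum_is_i\zeta_i\hat e_i$, where the $\hat e_i$ are orthonormal eigenvectors of $\Sigma$, the eigenvalues $s_i^2$ are nonincreasing and summable, and the $\zeta_i$ are independent standard normal variables. Fix $N$ such that $s_iL\le\alpha/2$ for all $i>N$. By (3), the map $\Phi(x):=(s_i\langle\hat e_i,m(x)\rangle)_{i\le N}$ satisfies
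$$|\Phi(x)-\Phi(x')|\ge\tfrac\alpha2|x-x'|\qquad\forall x,x'\in S.\tag{20}$$
Let $\zeta:=(\zeta_1,\dots,\zeta_N)$, and condition on the independent remainder $\xi':=\sum_{i>N}s_i\zeta_i\hat e_i$. Let $m(x^\dagger)$ be a point of $m(S)$ nearest to $z_0$, and let $0<\delta\le\rho^2$.

For $t=1,2,\dots$, consider the event $\mathcal A_t:=\{t-1\le|\zeta|<t\}$. On this event,
$$|O_2^*(z-m(x^\dagger))|\le|O_2^*(z_0-m(x^\dagger)+\rho\xi')|+\rho t\sum_{i\le N}s_i|O_2^*\hat e_i|.$$
Set $r_t:=C(\vartheta(z_0)+\rho\|\xi'\|+\rho t)$, and let $V_0$ be the right-hand side above divided by $r_t$. For $C$ large enough, $r_t$ and $V_0$ are admissible in Lemma 5.2, and (16) holds on $\mathcal A_t$. The resulting points $\hat x_l$ and sets $Y_l$ depend on $t$ and $\xi'$ but not on $\zeta$.

By (15), we have $a_{\hat x_l}=c_l-\rho\,\Phi'(\hat x_l)^\top\zeta$ with $c_l$ independent of $\zeta$. By (20), all $n$ singular values of $\Phi'(\hat x_l)$ are at least $\alpha/2$. On $\mathcal A_t$, the density of $\zeta$ is at most $2^{N/2}e^{-(t-1)^2/4}$ times the centered normal density with covariance $2I$. Under the latter distribution, $a_{\hat x_l}$ has a density bounded by $C\rho^{-n}$. Therefore,
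$$\mathbb P\big(\mathcal A_t\cap\{a_{\hat x_l}\in Y_l\}\mid\xi'\big)\le Ce^{-(t-1)^2/4}\rho^{-n}\operatorname{vol}Y_l.$$
Summing over $l$ and $t$, we obtain from Lemma 5.2
$$\mathbb E(\mathcal N_\delta\mid\xi')\le C\sum_{t\ge1}e^{-(t-1)^2/4}(r_t/\rho)^n\le C\big(1+\vartheta(z_0)/\rho+\|\xi'\|\big)^n.$$
Gaussian variables have finite moments, so
$$\mathbb E\,\mathcal N_\delta\le C(1+\vartheta(z_0)/\rho)^n\qquad\forall\delta\in(0,\rho^2].\tag{21}$$
Finally,
$$\mathcal N(\varepsilon)\le\mathcal N(\max\{\varepsilon,\rho^2\})+\sum_{i\ge0:\ 2^i\varepsilon<\rho^2}\mathcal N_{2^i\varepsilon}.$$
We bound the first term by (a) and $\vartheta(z)\le\vartheta(z_0)+\rho\|\xi\|$. The sum has at most $\log_2(2/\varepsilon)$ terms, and (21) applies to each of them.

(c) By (a) and (21), the series $\sum_{i\ge2}\mathcal N_{2^{-i}}/(i\log^2i)$ has finite expectation, so it converges almost surely. Then $\sum_{i=2}^j\mathcal N_{2^{-i}}=O(j\log^2j)$, which gives the bound on $\mathcal N(\varepsilon)$.

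Next, fix $\xi'$, and let $\gamma^0$ be the reduced objective for $\zeta=0$. Up to a term independent of $x$, we have $\gamma=\gamma^0-\rho\,\zeta\cdot\Phi$. The function
$$v(\zeta):=\max_{x\in S}\big(\rho\,\zeta\cdot\Phi(x)-\gamma^0(x)\big)$$
is convex and Lipschitz continuous. By Alexandrov's theorem, it has a second-order expansion at almost every $\zeta$. At such a point, there is $c>0$ with $v(\zeta+e)\le v(\zeta)+\nabla v(\zeta)\cdot e+c|e|^2$ for all $e\in\mathbb R^N$. For $x\in S$, this gives
$$\gamma(x)-\gamma^*\ge\sup_e\big(v(\zeta)-v(\zeta+e)+\rho\,e\cdot\Phi(x)\big)\ge\frac{|\rho\Phi(x)-\nabla v(\zeta)|^2}{4c}.$$
Thus, any minimizer $\bar x$ satisfies $\rho\Phi(\bar x)=\nabla v(\zeta)$. By (20), there is $c'>0$ with $\gamma(x)\ge\gamma^*+c'|x-\bar x|^2$ on $S$. The set of all $z$ with this growth property is a countable union of closed sets, so it has probability one by Fubini's theorem. Uniqueness and the error estimate follow from (12) and Lemma 4.1. □

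**Corollary 5.1** *Let Assumptions 2.1–2.3 hold, as is the case in Example 2.1. Let $z=m(x^\dagger)+\rho\xi$ with $x^\dagger\in S$ and $\rho\in[0,1]$, and let $L_J\le\rho$. Then Algorithm 1 with (9) certifies global $\varepsilon$-optimality after at most $C\log(2/\varepsilon)$ iterations in expectation. The constant is independent of $\varepsilon\in(0,1]$, $\rho$, $x^\dagger$, and $J$.*

*Proof* We have $\vartheta(m(x^\dagger))\le\rho$. Use Theorem 5.2(a) for $\rho=0$ and Theorem 5.2(b) otherwise. □

### 5.3 Two examples

The first example shows that noise does not make the problem smooth at its minimizer.

**Example 5.1** Let $S=[-1,1]$, $\mathcal U=\mathcal H=\mathbb R^2$, $K=0$, $Tx=(x,x)$, $U_{\rm ad}=\mathbb R\times[0,\infty)$, $\mathsf O(x,y,u)=u$, $J=0$, and $\Sigma=I$. Then $m(x)=(x,x^+)$, and all assumptions hold. If $z_1>0$ and $z_1+z_2<0$, the minimizer is $x=0$, where $\gamma$ is not differentiable. For $z=m(0)+\rho\xi$, this event has probability $1/8$ for every $\rho>0$.

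The second example shows that the box cannot be replaced by an arbitrary convex set which is accessed only through lower level solutions.

**Example 5.2** Let $S=[-1,1]^n$, $\mathcal U=\mathcal H=\mathbb R^{n+2}$, $K=0$, $Tx=(x,0,0)$, $\mathsf O(x,y,u)=u$, and $J=0$. Let $U_{\rm ad}$ be the unit ball centered at $(0,-2,0)$. After moving the origin to this center, we have
$$u_x=p(x)/|p(x)|,\qquad p(x):=(x,2,0).$$
Assumption 2.3 holds with $\Sigma=I$. Fix any $z$ near $u_0$ with $z_{n+2}\ne0$. The constants below may depend on $z$, and $\varepsilon$ is small. The function $\gamma$ is smooth and has an interior minimizer, so $\gamma\le\gamma^*+\varepsilon$ holds on a ball of radius $c\sqrt\varepsilon$.

For a point $\tilde x$ in this ball, set
$$t:=4\varepsilon/z_{n+2},\qquad v:=\cos t\;u_{\tilde x}+\sin t\;(0,\dots,0,1),$$
$$\tilde U_{\rm ad}:=\{u\in U_{\rm ad}\mid(p(\tilde x)-v)\cdot(u-v)\le0\}.$$
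The projection of $p(\tilde x)$ onto $\tilde U_{\rm ad}$ is $v$, and $\frac12|v-z|^2=\gamma(\tilde x)-4\varepsilon+O(\varepsilon^2)$. So the problem with $\tilde U_{\rm ad}$ has optimal value at most $\gamma^*-2\varepsilon$.

Since $|p(\tilde x)|\ge2$, the unit normal of the cutting hyperplane differs from $v$ by $O(\varepsilon)$. Hence, the removed cap lies within distance $O(\varepsilon)$ of $u_{\tilde x}$. The lower level solutions are therefore unchanged outside a closed ball of radius $C\varepsilon$ around $\tilde x$, and all $\varepsilon$-optimal parameters of the modified problem lie in this ball. There are at least $c'\varepsilon^{-n/2}$ disjoint balls of this kind.

Consider a deterministic method which learns about $U_{\rm ad}$ only from values and derivatives of $x\mapsto u_x$, and which returns an $\varepsilon$-optimal parameter for every nonempty, closed, convex $U_{\rm ad}$. On the original problem, it must query or return a point in each of these balls. Otherwise, it would behave identically on the corresponding modified problem and fail there. Thus, it needs at least $c'\varepsilon^{-n/2}-1$ lower level solutions.

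## 6 Conclusions

We have given a global method for (IOC) which converges under the assumptions of [6]. For identifiable box-constrained least-squares problems which satisfy the Hilbert–Schmidt conditions, its expected number of iterations under Gaussian noise is logarithmic in the accuracy. The bound is uniform in the noise level if the model error and the regularization are at most of the size of the noise.

The analysis assumes that all subproblems are solved exactly. Our constants grow rapidly with $n$ and, through the partition in Lemma 4.3, with the number of large eigenvalues of $K$. Inexact solves and the practical performance of the method remain to be studied. We also do not know whether the exponent $n$ in Theorem 5.2(b) can be lowered, or whether the iterated logarithm in Theorem 5.2(c) can be removed.
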